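# The Order of Linearly Recurrent Sequences of Truncated Polynomials as the Precision Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of power series in $x$ may be linearly recurrent modulo every power $x^d$ without being linearly recurrent itself. We ask how the order $\delta(d)$ of its shortest recurrence modulo $x^d$ then depends on $d$. We answer this for all such scalar sequences that are P-recursive, over a field of characteristic zero. Either $\delta(d)$ is bounded, or $\delta(d)=d/(2\mathcal R)+o(d)$, where $\mathcal R$ is the effective resistance of a finite tree with rational edge lengths. The error is $O(1)$ when the generating series satisfies a first-order linear differential equation, for instance when it is quadratic. For P-recursive vector sequences that satisfy a linear independence condition, the slope is given by an explicit quadratic program. In positive characteristic, $\delta(d)/d$ can fail to converge even for algebraic generating series.

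## 1 Introduction

Hyun, Neiger and Schost [7], following Kurakin [9], study the annihilator of a linearly recurrent sequence of vectors over $\mathbb A_d=\mathbb K[x]/\langle x^d\rangle$. Their cost bounds, and the number of terms their algorithms read, depend on the precision $d$ and on the order $\delta$ of the sequence. These are treated as independent parameters. When the input is the truncation of a fixed sequence of polynomials or power series, however, the order is a function $\delta(d)$ of the precision.

Consider for example the Apéry polynomials $\sum_i\binom ji^2\binom{j+i}i^2x^i$, $j\ge0$. Modulo $x^d$ they are canceled by $(y-1)^{4d-3}$, where $y$ is the shift. Recurrences whose coefficients involve $x$ can be shorter, and we will see that the true order is $2d+o(d)$.

In this paper, we determine the growth of $\delta(d)$ for *P-recursive* sequences, that is, sequences satisfying a linear recurrence whose coefficients are polynomials in the index. These include all sequences with an algebraic generating series. We assume that $\mathbb K$ has characteristic zero and that $\delta(d)$ is finite for all $d$.

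For scalar sequences the answer is complete (Corollary 5.2). If the generating series is rational, then $\delta(d)$ is bounded. Otherwise
$$\delta(d)=\frac{d}{2\mathcal R}+o(d),$$
where $\mathcal R\in\mathbb Q_{>0}$ is the effective resistance of a finite tree of $x$-adic discs attached to the sequence. The error is $O(1)$ if the generating series satisfies a first-order linear differential equation, possibly inhomogeneous.

The proof has three parts. In Section 3 we split the sequence into finitely many pieces, each of which lives on one disc and reduces there to a non-rational D-finite series over $\mathbb K$. In Section 4 we show that the Hankel matrices of these residual series have almost full rank. In Section 5 we show that the discs then interact like charges in equilibrium. This last step also handles vector sequences, provided that residual series on the same disc are linearly independent modulo rational functions (Theorem 5.1). Section 6 gives examples and shows that the hypotheses are needed. Section 7 deduces the limit shape of the Gröbner basis of the annihilator.

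To our knowledge, the asymptotics of $\delta(d)$ have not been considered before in this generality. The bounded case includes the powers of a fixed matrix, whose relations at all precisions are described by Heuberger and Rissner [6]. Flajolet [3] obtains modular recurrences for sequences that have an explicit continued fraction. For sequences of the form $(c_jx^j)_j$ with $c_j\in\mathbb K$, the function $\delta$ is the linear complexity profile of $(c_j)$. In that case our theorem is the Roth-type theorem for D-finite series of Chudnovsky and Chudnovsky [2] and Osgood [12], which answered the linear case of a question of Kolchin [8]. Section 4 uses their Wronskian method, and we claim no novelty for it.

Our scalar result is a non-archimedean counterpart of the $\rho^2$-theorem of Gonchar, Rakhmanov and Stahl on best rational approximation in the complex plane [5, 14, 15]. The energy in Section 5 is modeled on that of Angelesco systems [4]. Section 3 is a form of Krasner's Mittag-Leffler decomposition, and the Pólya–Bertrandias theorem bounds $p$-adic Hankel determinants on one side by a capacity; see [1] for both. The new points are that the decomposition is finite for every P-recursive sequence as above, irregular singularities included, and that it yields matching upper and lower bounds.

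Two questions remain. For vector sequences that fail the independence condition, we only show that $\delta(d)$ is bounded or in $\Theta(d)$. We also give no algorithm for finding the discs in general.

## 2 Linearly recurrent sequences at all precisions

### 2.1 The order as a rank

Let $\mathbb K$ have characteristic zero, and let $\boldsymbol s=(S_j)_{j\ge0}$ with $S_j\in\mathbb K[[x]]^n$. Let $\mathrm{Ann}_d\subset\mathbb A_d[y]$ be the ideal of all $\sum_ip_iy^i$ such that $\sum_ip_iS_{j+i}=0\bmod x^d$ for every $j$. The *order* $\delta(d)$ is the least degree of a monic polynomial in $\mathrm{Ann}_d$. We set $\delta(0)=0$.

We always assume that $\boldsymbol s$ is *recurrent at all precisions*, meaning that $\delta(d)<\infty$ for all $d$. Equivalently, for each $m$, the coefficients of $x^m$ in the $S_j$ form a linearly recurrent sequence over $\mathbb K$. Indeed, if $P\in\mathrm{Ann}_d$ is monic, then $P(0,y)^d\in\mathrm{Ann}_d$; the converse is clear.

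Extending $\mathbb K$ does not change $\delta(d)$, since one can apply to any relation a $\mathbb K$-linear projection fixing $1$. So we take $\mathbb K$ algebraically closed.

**Lemma 2.1.** *The module $M_d=\mathbb A_d[y]/\mathrm{Ann}_d$ satisfies $\dim_{\mathbb K}M_d/xM_d=\delta(d)$. In particular, if $p\in\mathrm{Ann}_d$ and $p(0,y)\ne0$, then $\deg p(0,y)\ge\delta(d)$.*

*Proof.* This dimension $e$ is at most $\delta(d)$. The elements $1,\dots,y^{e-1}$ span $M_d/xM_d$. Since $x$ is nilpotent, they span $M_d$ over $\mathbb A_d$. Expressing $y^e$ in terms of them gives $\delta(d)\le e$. ∎

Let $\mathbb F=\bigcup_\ell\mathbb K((x^{1/\ell}))$, which is algebraically closed. Let $v$ be its valuation and $\mathcal O$ its valuation ring. A bar denotes reduction from $\mathcal O$ to $\mathbb K$.

We identify a scalar sequence $(S_j)$ over a field $L$ with the linear form $\sigma$ on $L[y]$ given by $\sigma(y^j)=S_j$. If $G=\sum_jS_jy^{-j-1}$ is its generating series, then $\sigma(p)=[y^{-1}]\,pG$. We call $\sigma$ *rational* if it vanishes on a nonzero ideal, that is, if $G$ is rational.

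The sequence is P-recursive if and only if $G$ is D-finite over $L(y)$ [16]. By taking adjoints, this means that $\sigma\circ\Theta=0$ for some nonzero $\Theta\in L[y]\langle\partial_y\rangle$. Indeed, $\sigma\circ\Theta=0$ says exactly that $\Theta^*G$ is a polynomial. For $\boldsymbol s$ we use this notion componentwise, with $L=\mathbb K((x))$.

The components $\sigma_1,\dots,\sigma_n$ of $\boldsymbol s$ define the *Hankel form*
$$H(p,q)=\sum_\nu\sigma_\nu(pq_\nu)\qquad\text{on }\mathbb F[y]\times\mathbb F[y]^n .$$
For any bilinear form $H$ on this product, let $\mathrm{rk}_d(H)$ be the least rank of a bilinear form $H'$ such that $v(H-H')\ge d$ on $\mathcal O[y]\times\mathcal O[y]^n$.

**Lemma 2.2.** *The Hankel form of $\boldsymbol s$ satisfies $\mathrm{rk}_d(H)=\delta(d)$.*

*Proof.* Let $P\in\mathbb K[[x]][y]$ be a monic lift of a relation of degree $\delta(d)$. Taking $H'(p,q)=H(p\operatorname{rem}P,q)$ shows that $\mathrm{rk}_d(H)\le\delta(d)$.

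Suppose that some admissible $H'$ has smaller rank. Its left kernel contains some $p\in\mathcal O[y]$ of degree less than $\delta(d)$ with $\bar p\ne0$. Then $v(\sigma_\nu(py^j))\ge d$ for all $\nu$ and $j$. Write $p$ as a finite sum $\sum_{0\le\epsilon<1}x^\epsilon p_\epsilon$ with $p_\epsilon\in\mathbb K[[x]][y]$. Terms with different $\epsilon$ cannot cancel, so $p_0\bmod x^d$ lies in $\mathrm{Ann}_d$. As $p_0(0,y)=\bar p$, this contradicts Lemma 2.1. ∎

### 2.2 Discs and residual series

The *disc* of center $a\in\mathcal O$ and *depth* $r\in\mathbb Q_{\ge0}$ is $B=\{t\in\mathbb F: v(t-a)\ge r\}$. Its coordinate is $z=(y-a)/x^r$. Any point of $B$ may serve as center, and two discs are either nested or disjoint. The disc $B$ is partitioned into *classes* $B_b$, $b\in\mathbb K$, on which $\bar z=b$.

For $p\in\mathbb F[y]$, let $v_B(p)$ be the least valuation of a coefficient of $p$ as a polynomial in $z$. This defines a valuation on $\mathbb F(y)$ that is independent of the center and nonnegative on $\mathcal O[y]$.

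For each linear form $\sigma$ on $\mathbb F[y]$ considered below, all values $\sigma(y^j)$ lie in a single field $\mathbb K((x^{1/\ell}))$. We say that $\sigma$ is *bounded on $B$* if $v(\sigma(z^j))$ is bounded below. This does not depend on the center, and it remains true on any larger disc.

**Definition 2.3.** A *piece* on $B$ is a linear form $\tau$ such that $\tau(z^j)\in\mathcal O$ for all $j$, and whose *residual series*
$$f=\sum_{j\ge0}\overline{\tau(z^j)}\,z^{-j-1}$$
is D-finite over $\mathbb K(z)$ and not rational.

For such a piece, $v(\tau(p))\ge v_B(p)$. If $v_B(p)\ge0$, then $\overline{\tau(p)}=[z^{-1}]\,\bar p(z)f$. A change of center only translates the variable of $f$.

We say that $f$ is *of first order* if $uf'+wf\in\mathbb K[z]$ for some $u,w\in\mathbb K[z]$ with $u\neq0$.

## 3 Decomposition along discs

**Theorem 3.1.** *Let $\sigma$ be a scalar P-recursive sequence that is recurrent at all precisions. Then*
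$$\sigma=\rho+\sum_{B\in\mathcal B}x^{m_B}\tau_B,\tag{1}$$
*where $\rho$ is rational, $\mathcal B$ is a finite family of pairwise disjoint discs of positive depth, $m_B\in\mathbb Q$, and $\tau_B$ is a piece on $B$. If $\sigma\circ\Theta=0$ for a nonzero $\Theta$ of order at most one, the residual series can all be taken of first order.*

Fix a nonzero $\Theta$ with $\sigma\circ\Theta=0$, and call any form killed by $\Theta$ a *solution*. We first show that a solution can be followed inwards until it stops decaying.

**Lemma 3.2.** *Let $\sigma$ be a solution, $a\in\mathcal O$, $r\in\mathbb Q$, and $c_j=\sigma((y-a)^j)$. Assume that $v(c_j)-rj\to+\infty$. Then either $c_j=0$ for all large $j$, so that $\sigma$ is rational, or there is a rational $r'>r$ such that $v(c_j)-r'j$ is bounded below and does not tend to $+\infty$.*

*Proof.* Applying $\sigma\circ\Theta$ to $(y-a)^j$ gives a recurrence $\sum_{i\in I}\theta_i(j)c_{j+i}=0$ for large $j$. Here $I\subset\mathbb Z$ is finite and nonempty, and the $\theta_i\in\mathbb F[j]$ are nonzero. Since $\mathbb K$ has characteristic zero, $v(\theta_i(j))$ is a constant $t_i$ for all large integers $j$.

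Let $i^*$ be the smallest index minimizing $t_i+ri$, and put
$$r_1=\min_{i\in I,\ i<i^*}\frac{t_i-t_{i^*}}{i^*-i}>r,$$
with $r_1=\infty$ if $i^*=\min I$.

There is $J_0$ with the following property. If $J\ge J_0$ and $c_J\ne0$, the recurrence at $j=J-i^*$ provides an index $J'=J+i-i^*\neq J$ with $t_i+v(c_{J'})\le t_{i^*}+v(c_J)$. Hence
$$v(c_{J'})\le v(c_J)+r(J'-J)\ \text{ if }J'>J,\qquad v(c_{J'})\le v(c_J)-r_1(J-J')\ \text{ if }J'<J.$$

Iterate the step $J\mapsto J'$. The quantity $v(c_J)-rJ$ never increases, and each backward step lowers it by at least $r_1-r$. It is bounded below, so there are finitely many backward steps. It tends to $+\infty$ with $J$, so there is no infinite run of forward steps. The walk therefore reaches an index less than $J_0$.

If $r_1=\infty$, there are no backward steps, so $c_J=0$ for all $J\ge J_0$. Otherwise $v(c_J)-r_1J$ does not increase along the walk either, and so it is bounded below. If it does not tend to $+\infty$, take $r'=r_1$. If it does, repeat the argument with $r_1$ in place of $r$. This strictly decreases $i^*$, so the process stops. ∎

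*Proof of Theorem 3.1.* Let $Z\subset\mathbb F$ be the finite set of roots of the nonzero coefficients of $\Theta$.

Consider any solution $\sigma$ that is bounded on a disc $B$ of center $a$, depth $r$ and coordinate $z$. After multiplying $\Theta$ by a power of $x$, we can expand
$$\sigma=\sum_mx^m\sigma_m,\qquad\Theta=\sum_{m\ge0}x^m\Theta_m,\qquad\Theta_0\ne0 .$$
Here $m$ runs over a subset of $\frac1\ell\mathbb Z$ that is bounded below, the $\sigma_m$ are forms on $\mathbb K[z]$, and $\Theta_m\in\mathbb K[z]\langle\partial_z\rangle$. For every $m$,
$$\sum_{m'\ge0}\sigma_{m-m'}\circ\Theta_{m'}=0.\tag{2}$$
The space of rational forms on $\mathbb K[z]$ is the direct sum, over $b\in\mathbb K$, of the spaces $\mathcal Q_b$ of forms that vanish on a power of $\langle z-b\rangle$. Each $\mathcal Q_b$ is stable under composition with differential operators. There are two cases.

*Case A: some $\sigma_m$ is not rational.* Take the least such $m$. By (2), $\sigma_m\circ\Theta_0$ is rational, so $\sigma_m\circ(\Theta_0h)=0$ for some nonzero $h\in\mathbb K[z]$. Thus $\sigma$ is the sum of the rational form $\sum_{m'<m}x^{m'}\sigma_{m'}$ and of $x^m\tau$, where $\tau$ is a piece on $B$.

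If $\Theta$ has order at most one, so does $\Theta_0h$. The residual series then satisfies $uf'+wf\in\mathbb K[z]$ with $(u,w)\ne0$, and $u\ne0$ because $f$ is not rational.

*Case B: all $\sigma_m$ are rational.* Write $\sigma_m=\sum_b\sigma_{m,b}$ with $\sigma_{m,b}\in\mathcal Q_b$, and put $\sigma^{(b)}=\sum_mx^m\sigma_{m,b}$. By (2), each $\sigma^{(b)}$ is a solution.

Suppose that $\sigma^{(b)}\ne0$. Its lowest nonzero term satisfies $\sigma_{m,b}\circ\Theta_0=0$. Let $N$ be maximal with $\sigma_{m,b}((z-b)^N)\ne0$, and let $k$ be the order of $\Theta_0$. If the leading coefficient of $\Theta_0$ did not vanish at $b$, then $\Theta_0(z-b)^{N+k}$ would vanish to order exactly $N$ at $b$, and $\sigma_{m,b}$ would not kill it. So this coefficient vanishes at $b$. It is the reduction of a rescaled coefficient of $\Theta$, hence the class $B_b$ contains a point $a'\in Z$. In particular, $\sigma=\sum_b\sigma^{(b)}$ is a finite sum.

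By construction, $v(\sigma^{(b)}((z-b)^j))\to+\infty$. Apply Lemma 3.2 at the center $a+x^rb$. Either $\sigma^{(b)}$ is rational, or it is bounded on a disc of depth greater than $r$, which we may enlarge inside $B_b$ so that it contains $a'$. In the latter case, $v(\sigma^{(b)}((y-a')^j))-rj\to+\infty$, and we apply Lemma 3.2 again at $a'$. We conclude that each nonzero $\sigma^{(b)}$ is either rational or *tight* on a disc $B'\subset B_b$. Here tight means that $B'$ is centered at a point of $Z$, and that for the corresponding coordinate $z'$, the valuations $v(\sigma^{(b)}(z'^j))$ are bounded below and do not tend to $+\infty$.

We now show, by induction on $|Z\cap B|$, that a solution $\sigma$ which is tight on $B$ has a decomposition (1) with discs contained in $B$. Case A gives this at once. In Case B, tightness implies $\sigma\ne\sigma^{(0)}$. So $Z$ meets a class $B_b$ with $b\neq0$, and it also meets the class $B_0$ of the center. Every class therefore contains fewer points of $Z$ than $B$ does. The induction hypothesis applies to each non-rational $\sigma^{(b)}$, and different values of $b$ give disjoint discs.

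Finally, the given sequence is bounded on the disc $\mathcal O$ of depth $0$. It falls under Case B there, because it is recurrent at all precisions. Its components $\sigma^{(b)}$ are rational or tight on disjoint discs of positive depth, which proves the theorem. ∎

## 4 Block-Hankel matrices of D-finite series

In this section, $f_1,\dots,f_n\in\mathbb K((1/z))$ are D-finite, and $1,f_1,\dots,f_n$ are linearly independent over $\mathbb K(z)$. We fix a finite set $\Sigma\subset\mathbb K$, and $\pi$ denotes any nonzero polynomial with all its roots in $\Sigma$. The degree of a Laurent series in $1/z$ is its largest exponent.

The next statement is a variant of the results of [2, 12]. We give a proof because we need both unequal degrees and the factor $\pi$.

**Proposition 4.1.** *For each $\varepsilon>0$ there is a constant $c$ such that, for all $\pi$ and all $q_0,\dots,q_n\in\mathbb K[z]$ with $(q_1,\dots,q_n)\ne0$, the series $R=q_0+\pi\sum_{\nu\ge1}q_\nu f_\nu$ satisfies*
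$$\deg R\ge-(1+\varepsilon)\Delta-c,\qquad\text{where }\Delta=\sum_{\nu\ge1,\ q_\nu\ne0}\deg q_\nu .$$
*If $n=1$, $\pi=1$ and $f_1$ is of first order, this holds with $\varepsilon=0$.*

*Proof.* We use the basic facts of Picard–Vessiot theory [13, Ch. 1]. Let $L$ be a nonzero operator over $\mathbb K(z)$ that annihilates $1,f_1,\dots,f_n$. Let $\mathcal F\subset\mathbb K((1/z))$ be the differential field generated over $\mathbb K(z)$ by the $f_\nu$, and let $\mathcal L$ be the Picard–Vessiot extension of $\mathcal F$ for $L$. Then $\mathcal L$ is also the Picard–Vessiot field of $L$ over $\mathbb K(z)$. Its Galois group $\Gamma$ over $\mathbb K(z)$ has fixed field $\mathbb K(z)$.

Let $V_m\subset\mathcal L$ be the $\mathbb K$-span of all products of $m$ solutions of $L$, and let $h_m=\dim V_m$. We have $V_m\subset V_{m+1}$, and $h_m$ grows at most polynomially. Fix $m$ with $h_{m+1}\le(1+\varepsilon)h_m$, and fix bases of $V_m$ and $V_{m+1}$. Below, $\xi$ denotes an element of one of these bases, and $O(1)$ is independent of $\pi$ and of the $q_\nu$. Put
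$$U'=\sum_{\nu\ge1}\pi q_\nu V_{m+1},\qquad U=U'+q_0V_m=U'+RV_m,\qquad u'=\dim U'.$$

Let $W\ne0$ be the Wronskian of a basis of $U$; it is defined up to a factor in $\mathbb K^*$. The space $U$ is $\Gamma$-stable, so $\Gamma$ acts on $W$ through the character $\chi=\det_U$. Since $U$ is a quotient of the representation $V_{m+1}^n\oplus V_m$, the Jordan–Hölder theorem leaves only finitely many possibilities for $\chi$. For each one that occurs, fix $\omega_\chi\in\mathcal L^*$ with this character. Then $W/\omega_\chi$ and $\omega_\chi'/\omega_\chi$ lie in $\mathbb K(z)$.

Let $T\subset\mathbb K$ be a finite set containing $\Sigma$, the singular points of $L$, and the poles of all the $\omega_\chi'/\omega_\chi$. We define real-valued valuations on $\mathcal L$ as follows.

- For $a\in\mathbb K\setminus T$, we embed $\mathcal L$ in $\mathbb K((z-a))$ using the power series solutions of $L$, and let $w_a$ be the order at $a$. Then $w_a(\omega_\chi)=0$.
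- For $a\in T$, we let $w_a$ be any extension of the order at $a$ on $\mathbb K(z)$.
- We let $w_\infty$ be any extension of $-\deg$ on $\mathcal F$.

The product formula for $W/\omega_\chi$ gives
$$\sum_{a\in\mathbb K\cup\{\infty\}}w_a(W)=O(1).\tag{3}$$

First take a basis of $U$ that consists of $u'$ products $\pi q_\nu\xi$, completed by products $q_0\xi$. Its size is $O(1)$. By the Leibniz rule, $w_a(W)\ge0$ for $a\in\mathbb K\setminus T$, and $w_a(W)\ge u'\operatorname{ord}_a\pi-O(1)$ for $a\in T$. So the finite points contribute at least $u'\deg\pi-O(1)$ to (3).

Next, $R\ne0$, so we can take a basis of $U$ that consists of the $h_m$ products $R\xi$ with $\xi\in V_m$, completed by products $\pi q_\nu\xi$. The completion has at most $u'$ elements, and at most $h_{m+1}$ of them for each $\nu$. Differentiation does not increase degrees, so
$$w_\infty(W)\ge-h_m\deg R-u'\deg\pi-h_{m+1}\Delta-O(1).$$
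Substituting both estimates into (3) gives $h_m\deg R\ge-h_{m+1}\Delta-O(1)$, which proves the first claim.

For the second claim, let $uf_1'+wf_1$ be a polynomial and write $q=q_1$. Then $u(qR'-q'R)+wqR$ is a polynomial. If it is nonzero, then $\deg q+\deg R\ge-O(1)$. If it is zero, then $R/q$ is a nonzero solution of $uY'+wY=0$. All such solutions are proportional, so $\deg R-\deg q$ is a constant. ∎

**Corollary 4.2.** *Let $N_1,\dots,N_n\ge0$ have sum $N$. The pairing*
$$(p,q)\longmapsto[z^{-1}]\ \pi p\sum_\nu q_\nu f_\nu\qquad(\deg p<N,\ \deg q_\nu<N_\nu)$$
*has rank $N-o(N)$, uniformly in $\pi$ and in the $N_\nu$. If $n=1$, $\pi=1$ and $f_1$ is of first order, the rank is $N-O(1)$.*

*Proof.* Let the right kernel have dimension $g\ge1$. It contains a nonzero $q$ that is also orthogonal to the $g-1$ monomials $z^N,\dots,z^{N+g-2}$. Choose $q_0$ to remove the polynomial part of $\pi\sum_\nu q_\nu f_\nu$. Then $\deg R\le-N-g$, and Proposition 4.1 gives $g\le\varepsilon N+c$. ∎

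## 5 The order via an equilibrium problem

### 5.1 Statement

Suppose that each component of $\boldsymbol s$ has a decomposition of the form (1):
$$\sigma_\nu=\rho_\nu+\sum_{B\in\mathcal B_\nu}x^{m_{\nu,B}}\tau_{\nu,B}.$$
By Theorem 3.1, this is the case when $\boldsymbol s$ is P-recursive. Discs of different components may be equal or nested.

We call these decompositions *independent* if, for each disc $B$, the series $1$ and the residual series of the pieces $\tau_{\nu,B}$ on $B$ are linearly independent over $\mathbb K(z)$, in a common coordinate $z$. This is automatic when no disc belongs to two of the families, and in particular when $n=1$.

Let $\mathcal I$ be the set of pairs $\alpha=(\nu,B)$ with $B\in\mathcal B_\nu$. Let $E(B,B')$ be the depth of the smallest disc containing both $B$ and $B'$. Define
$$\mathcal E_{(\nu,B),(\nu',B')}=\begin{cases}2E(B,B')&\text{if }\nu=\nu',\\ E(B,B')&\text{otherwise,}\end{cases}\qquad\lambda=\min\Big\{\mu^{\mathsf T}\mathcal E\mu:\ \mu\in\mathbb R_{\ge0}^{\mathcal I},\ \sum_\alpha\mu_\alpha=1\Big\}.$$

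**Theorem 5.1.** *Let $\boldsymbol s$ be recurrent at all precisions, with independent decompositions as above. If $\mathcal I$ is empty, then $\delta(d)$ is bounded. Otherwise $\lambda\in\mathbb Q_{>0}$ and*
$$\delta(d)=d/\lambda+o(d).$$
*If $n=1$ and all residual series are of first order, the error term is $O(1)$.*

For $n=1$, form a tree whose vertices are the root $\mathcal O$, the discs of $\mathcal B$, and the smallest discs containing two of them. Join each vertex other than the root to the smallest vertex strictly containing it. Give this edge a resistance equal to the difference of the two depths. Let $\mathcal R$ be the effective resistance between the root and the set of leaves. It is computed by the series and parallel rules.

**Corollary 5.2.** *Let $\mathbb K$ have characteristic zero. Let $\boldsymbol s$ be a scalar P-recursive sequence that is recurrent at all precisions, with generating series $G$. If $G$ is rational in $y$, then $\delta(d)$ is bounded. Otherwise $\mathcal R\in\mathbb Q_{>0}$ and*
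$$\delta(d)=\frac d{2\mathcal R}+o(d).$$
*The error term is $O(1)$ if $u\,\partial_yG+wG\in\mathbb K((x))[y]$ for some $u,w\in\mathbb K((x))[y]$ with $u\ne0$. This holds in particular if $G$ is quadratic over $\mathbb K((x))(y)$.*

*Proof.* If $G$ is rational, then $H$ has finite rank and Lemma 2.2 applies. Otherwise $\mathcal B\neq\emptyset$ in Theorem 3.1. A vector $\mu$ defines a unit flow from the root to the leaves, and $\sum\mu_B\mu_{B'}E(B,B')$ is the sum over all edges of the resistance times the squared flow. By Thomson's principle [10, Ch. 2], its minimum is $\mathcal R$. So $\lambda=2\mathcal R$, and Theorems 3.1 and 5.1 give the result. ∎

The order of a vector sequence lies between the maximum and the sum of the orders of its components. Hence, even without independence, $\delta(d)$ is bounded or in $\Theta(d)$ for every P-recursive $\boldsymbol s$ that is recurrent at all precisions.

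### 5.2 Proof of Theorem 5.1

Let $H_0(p,q)=\sum_{\alpha=(\nu,B)\in\mathcal I}x^{m_\alpha}\tau_\alpha(pq_\nu)$. The form $H-H_0$ has finite rank, so Lemma 2.2 gives
$$\delta(d)=\mathrm{rk}_d(H_0)+O(1).\tag{4}$$
This settles the case $\mathcal I=\emptyset$. Assume from now on that $\mathcal I\ne\emptyset$.

*Equilibrium.* The matrix $\mathcal E$ has nonnegative entries and a positive diagonal, so $\lambda>0$. Fix a minimizer $\mu$. First-order optimality gives
$$(\mathcal E\mu)_\alpha\ge\lambda\ \text{ for all }\alpha,\qquad\text{with equality if }\mu_\alpha>0.\tag{5}$$
Together with $\sum\mu_\alpha=1$, these equalities form a linear system with rational coefficients, whose unknowns are $\lambda$ and the coordinates in the support of $\mu$. It therefore has a rational solution $(\mu',\lambda')$. Then $\lambda'=\mu^{\mathsf T}\mathcal E\mu'=\lambda$, so $\lambda$ is rational.

*Choice of centers.* Let $\mathcal B=\bigcup_\nu\mathcal B_\nu$. For each $B\in\mathcal B$, of depth $r_B$, choose a center $a_B$ in a class of $B$ that contains no smaller disc of $\mathcal B$. Let $z_B$ be the corresponding coordinate. For all $B,B'\in\mathcal B$ we then have
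$$v_B(y-a_{B'})=E(B,B'),\qquad v_B(z_{B'}^{-1})=r_{B'}-E(B,B')\ge0,\tag{6}$$
and the last quantity is zero exactly when $B\subseteq B'$.

*Multiplicities.* Let $c_0=\max_\alpha|m_\alpha|$. Given $d$, set
$$N_\alpha=\lceil\mu_\alpha(d+c_0)/\lambda\rceil,\qquad N_B=\sum_{\nu:\,B\in\mathcal B_\nu}N_{\nu,B},\qquad N=\sum_\alpha N_\alpha=d/\lambda+O(1),$$
$$\Pi=\prod_{B\in\mathcal B}(y-a_B)^{N_B},\qquad\Pi_\nu=\prod_{B\in\mathcal B_\nu}(y-a_B)^{N_{\nu,B}}.$$
For $\alpha=(\nu,B)$, equation (6) gives $v_B(\Pi\Pi_\nu)=\sum_{\alpha'}\mathcal E_{\alpha\alpha'}N_{\alpha'}$. By (5), the excess
$$\kappa_\alpha=m_\alpha+v_B(\Pi\Pi_\nu)-d$$
is nonnegative for all $\alpha$. When $\mu_\alpha>0$, it is at most a constant $c_1$ independent of $d$.

Fix $j_0\ge1$, independent of $d$, such that $j_0r_B\ge c_1$ for all $B\in\mathcal B$, and $j_0(r_B-E(B,B'))>c_1$ for all disjoint $B,B'\in\mathcal B$.

*Test polynomials.* Let $\mathbf e_\nu$ be the $\nu$th unit vector. For $B\in\mathcal B$ and $\alpha=(\nu,B)\in\mathcal I$, define
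$$\phi_{B,j}=\Pi z_B^{-j}\quad(1\le j\le N_B),\qquad\psi_{\alpha,j}=x^{-\kappa_\alpha}\Pi_\nu z_B^{-j}\,\mathbf e_\nu\quad(j_0\le j\le N_\alpha).$$
These lie in $\mathcal O[y]$ and in $\mathcal O[y]^n$ respectively.

Let $\Lambda$ be the set of $p\in\mathbb F[y]$ with $v_B(p)\ge v_B(\Pi)$ for all $B\in\mathcal B$. It contains $\Pi\,\mathcal O[y]$ and, by (6), all the $\phi_{B,j}$. Let $\Lambda'$ be the $\mathcal O$-module spanned by $\bigoplus_\nu\Pi_\nu\mathcal O[y]$ and the $\psi_{\alpha,j}$.

Let $p\in\Lambda$ and $\alpha=(\nu,B)$, and let $h\in\mathbb F(y)$ be such that $\Pi_\nu h$ is a polynomial. Then
$$v\big(x^{m_\alpha}\tau_\alpha(p\,\Pi_\nu h)\big)\ge d+\kappa_\alpha+v_B(h)+\big(v_B(p)-v_B(\Pi)\big).\tag{7}$$
For $h\in\mathcal O[y]$, this is at least $d$. For $h=x^{-\kappa_\alpha}z_B^{-j}$, it is again at least $d$. For the latter $h$ with $j\ge j_0$, we have $v_{B'}(h)>0$ on every other disc $B'\in\mathcal B_\nu$, so these discs contribute terms of valuation greater than $d$. Consequently
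$$v(H_0)\ge d\quad\text{on }\Lambda\times\Lambda',\tag{8}$$
and the reduction of $x^{-d}H_0(p,\psi_{\alpha,j})$ comes from the piece $\tau_\alpha$ alone.

*The reduced Gram matrix.* Let $X$ be the matrix over $\mathcal O$ with entries $x^{-d}H_0(\phi_{B',j'},\psi_{(\nu,B),j})$. By (6) and (7), such an entry reduces to zero unless $B\subseteq B'$. So $\bar X$ is block triangular when the discs are ordered by depth.

Consider the diagonal block of $B$, and write $z=z_B$. Up to nonzero constants, $x^{-v_B(\Pi)}\Pi$ reduces on $B$ to $\pi_Bz^{N_B}$, and $x^{-v_B(\Pi_\nu)}\Pi_\nu$ reduces to $z^{N_{\nu,B}}$. The roots of $\pi_B\in\mathbb K[z]$ lie in a fixed finite set: they index classes of $B$ that contain smaller discs of $\mathcal B$. If $n=1$, then $\pi_B=1$.

Up to nonzero column factors, this block is therefore the matrix of the pairing in Corollary 4.2, for the residual series on $B$ and the degrees $N_{\nu,B}$, with $O(1)$ columns removed. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Hence
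$$\operatorname{rank}\bar X=N-g\quad\text{with }0\le g=o(d),$$
and $g=O(1)$ in the first-order scalar case. Choose subfamilies $\Phi$ of the $\phi$'s and $\Psi$ of the $\psi$'s, both of size $N-g$, such that $X_1=x^{-d}H_0(\Phi,\Psi)$ is invertible over $\mathcal O$.

*Lower bound.* Suppose that $v(H_0-H')\ge d+1$ on $\mathcal O[y]\times\mathcal O[y]^n$. Then $x^{-d}H'(\Phi,\Psi)$ has the same reduction as $X_1$, so $H'$ has rank at least $N-g$. Thus
$$\mathrm{rk}_{d+1}(H_0)\ge N-g.\tag{9}$$

*Upper bound.* Define
$$H_1(p,q)=x^{-d}H_0(p,\Psi)\,X_1^{-1}\,H_0(\Phi,q),\qquad H_2=H_0-H_1 .$$
The form $H_1$ has rank $N-g$. The form $H_2$ vanishes whenever $p\in\Phi$ or $q\in\Psi$. By (8), it has valuation at least $d$ on $\Lambda\times\Lambda'$.

Write $p=p'+p''$ with $p'=p\operatorname{rem}\Pi$, and $q=q'+q''$ with $q'_\nu=q_\nu\operatorname{rem}\Pi_\nu$. Then
$$H_2(p,q)=H_2(p',q)+H_2(p'',q')+H_2(p'',q'').$$
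The remainder $p'$ ranges over a space of dimension $N$ that contains the $N-g$ independent elements of $\Phi$. So the first term is a form of rank at most $g$ in $(p,q)$. The same argument with $q'$ and $\Psi$ applies to the second term.

If $p$ and $q$ have coefficients in $\mathcal O$, then $p''\in\Lambda$ and $q''\in\Lambda'$, so the third term has valuation at least $d$. Therefore
$$\mathrm{rk}_d(H_0)\le(N-g)+2g=N+g.\tag{10}$$
The theorem follows from (4), (9) and (10). ∎

## 6 Examples

**Example 6.1 (Apéry polynomials).** Take the sequence of the introduction. Its coefficient of $x^i$ is a polynomial in $j$ of degree $4i$, with leading coefficient $1/i!^4$. The value $\sigma((y-1)^k)$ is the $k$th finite difference of the sequence at $0$. So, for $z=(y-1)/x^{1/4}$, all $\sigma(z^k)$ lie in $\mathcal O$, and the residual series is
$$\sum_{i\ge0}\frac{(4i)!}{i!^4}\,z^{-4i-1}.$$
This series is D-finite. It is not rational, since its nonzero coefficients are asymptotic to a constant times $256^ii^{-3/2}$. Thus $\sigma$ is a piece on one disc of depth $1/4$, and $\delta(d)=2d+o(d)$.

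**Example 6.2 (all slopes occur).** For integers $a\ge1$ and $b\ge2$, the series $G=(y^b-x^a)^{-1/b}$ defines a piece on the disc of center $0$ and depth $a/b$. Its residual series $(z^b-1)^{-1/b}$ is of first order. So $\delta(d)=\frac b{2a}d+O(1)$, and every positive rational number is a slope.

**Example 6.3 (two discs).** The series $G_1=(y^2-x^4)^{-1/2}$ and $G_2=((y-x)^2-x^6)^{-1/2}$ define pieces on discs of depths $2$ and $3$. The smallest disc containing both has depth $1$. For $G_1+G_2$, the tree is a resistance $1$ in series with parallel resistances $1$ and $2$, so $\mathcal R=5/3$. For the vector $(G_1,G_2)$, we get $\mathcal E=\left(\begin{smallmatrix}4&1\\1&6\end{smallmatrix}\right)$, $\mu=(5/8,3/8)$ and $\lambda=23/8$. The resulting orders are:

| Series | $G_1$ | $G_2$ | $G_1+G_2$ | $(G_1,G_2)$ |
|---|---|---|---|---|
| $\delta(d)$ | $d/4+O(1)$ | $d/6+O(1)$ | $3d/10+O(1)$ | $8d/23+o(d)$ |

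**Example 6.4 (one shared disc).** Suppose that all $n$ components are independent pieces on a single disc of depth $r$. Then $\lambda=r(1+1/n)$, so $\delta(d)\sim\frac n{n+1}\cdot\frac dr$. Repeating one component $n$ times leaves the order unchanged, so independence cannot be omitted from Theorem 5.1.

**Example 6.5 (no limit).** Let $q\ge3$, and let $S_j=x^j$ if $j+1$ is a power of $q$, and $S_j=0$ otherwise. Modulo $x^{q^{k+1}-1}$, the polynomial $y^{q^k}$ cancels the sequence. Modulo $x^{q^{k+1}}$, a nonzero term follows $q^{k+1}-q^k-1$ zeros. Hence
$$\delta(q^{k+1}-1)\le q^k,\qquad\delta(q^{k+1})\ge q^{k+1}-q^k,$$
and $\delta(d)/d$ does not converge. In characteristic zero, this shows that P-recursiveness is needed in Corollary 5.2.

If instead $q$ is a power of the characteristic, then $G=x^{-1}f(y/x)$, where $f=\sum_{k\ge0}z^{-q^k}$ is Mahler's algebraic series [11]; it satisfies $f^q=f-1/z$. So Corollary 5.2 fails in positive characteristic, even for algebraic $G$.

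## 7 Application to the Gröbner basis of the annihilator

As in [7], view $\mathrm{Ann}_d$ as an ideal of $\mathbb K[x,y]$ containing $x^d$, and use the lexicographic order with $x\prec y$. Let $D(d)=\dim_{\mathbb K}M_d$ be the size of its staircase.

**Corollary 7.1.** *Assume the hypotheses of Theorem 5.1, with $\mathcal I\ne\emptyset$. The staircase of $\mathrm{Ann}_d$, scaled by $1/d$, tends to the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1/\lambda)$, and*
$$D(d)=\frac{d^2}{2\lambda}+o(d^2),\qquad\frac{D(d)}{d\,\delta(d)}\longrightarrow\frac12 .$$
*If $n=1$ and all residual series are of first order, a minimal Gröbner basis of $\mathrm{Ann}_d$ has $\Theta(d)$ elements.*

*Proof.* A polynomial $x^kp$ cancels $\boldsymbol s$ modulo $x^d$ exactly when $p$ cancels it modulo $x^{d-k}$. So $xM_d\cong M_{d-1}$, and Lemma 2.1 gives $D(d)=\sum_{k=1}^d\delta(k)$.

Each monomial $x^ky^{\delta(d-k)}$ with $0\le k\le d$ is a leading term of the ideal. Comparing dimensions shows that the staircase is $\{x^ky^j: k<d,\ j<\delta(d-k)\}$. The first claims now follow from Theorem 5.1.

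A minimal Gröbner basis has one element for each distinct value among $\delta(0),\dots,\delta(d)$. When $\delta(k)=k/\lambda+O(1)$, the increments of $\delta$ are bounded, so there are $\Theta(d)$ such values. ∎

Thus the truncations of a scalar P-recursive sequence with non-rational generating series always lie in the regime $\delta=\Theta(d)$. The $2\delta(d)$ terms read by the algorithms of [7] then number $d/\mathcal R+o(d)$. The lazy variant of Kurakin's algorithm in [7] replaces a factor $d$ in the cost by an upper bound on the size of a minimal Gröbner basis. For quadratic generating series, Corollary 7.1 shows that this improves the cost bound by at most a constant factor.
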